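# Predicting which kernels are selected by two-step multiple kernel learning is EXPTIME-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that the standard alternating algorithm for multiple kernel learning (MKL) can carry out any exponential-time computation while it solves a convex problem of polynomial size. Under lasso or elastic-net constraints, with positive definite kernels, uniform initial weights and a fixed duality-gap tolerance, deciding which kernels it selects is EXPTIME-hard. It follows, without any complexity assumption, that no polynomial-time method can reproduce its output. The algorithm is also proved to terminate on every positive definite instance, within a doubly exponential number of iterations.

## 1 Introduction

This paper studies the output of the two-step method for MKL, which alternates between training an SVM and minimizing exactly over the kernel weights. Xu et al. (2010) and Kloft et al. (2011) developed the method for $L_p$ constraints. Citi (2015) extended it to the elastic-net model of Yang et al. (2011) and proved convergence of its inner loop. Since MKL is used to select kernels, one would like to know which of the many nearly optimal weight vectors the method returns.

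Complexity guarantees for related reweighting schemes require smoothing (Beck, 2015), damping (Straszak and Vishnoi, 2016), a different update (Ene and Vladu, 2019) or extra structure (Chu and Li, 2026). For mirror descent on linear interpolation problems, the selected solution is a Bregman projection of the starting point (Gunasekar et al., 2018). The result proved here excludes any efficiently computable description of this kind for MKL.

The closest earlier results are PSPACE-hardness theorems for the paths of the simplex method (Adler et al., 2014; Fearnley and Savani, 2015), $k$-means (Roughgarden and Wang, 2016) and online gradient descent (Chatziafratis et al., 2019). They imply intractability provided that P differs from PSPACE. Here the hardness is for EXPTIME, so the conclusion is unconditional.

The construction borrows several ideas:

- evaluating circuits by convex programs (Dobkin et al., 1979);
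- computing with piecewise constant rates (Asarin et al., 1995);
- the stack encoding of Siegelmann and Sontag (1995);
- plateaus of growing length, as in the exponential and doubly exponential lower bounds for potential games (Panageas et al., 2023; Anagnostides et al., 2026).

The main new ingredient is a way of doing arithmetic on numbers with exponentially many digits, stored in the logarithms of the weights, although every iteration rescales the weights by an uncontrolled factor.

Section 2 recalls the algorithm and states the results. Section 3 reduces it to an iteration on a cube. Section 4 builds and analyses the hard instances, and Section 5 discusses the scope of the results. The longer proofs are in Appendix A.

### 1.1 Notation

Logarithms are to base 2 and $a_+=\max(a,0)$. Iterations are indexed by $t$, and a superscript $+$ denotes the next iterate. Asymptotic notation in the construction refers to its dimension $d\to\infty$ and is uniform in $t$. Its constants may depend on the fixed parameters and language of Theorem 1.

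## 2 Elastic-net constrained MKL problem

### 2.1 Formulation and two-step algorithm

An instance consists of labels $y$ containing both classes, a constant $C>0$, and positive definite Gram matrices $G_1,\dots,G_Q$. For $\eta\in(0,1]$, let
$$\phi(\theta)=\eta\|\theta\|_1+(1-\eta)\|\theta\|_2^2,\qquad \Theta=\{\theta\ge0:\phi(\theta)\le1\}.$$
The problem is to minimize over $\Theta$ the convex function
$$J(\theta)=\max_{0\le\alpha\le C,\ y^{\mathsf T}\alpha=0}\ \mathbf 1^{\mathsf T}\alpha-\tfrac12\theta^{\mathsf T}u(\alpha),\qquad u_k(\alpha)=(\alpha\circ y)^{\mathsf T}G_k(\alpha\circ y).\tag{1}$$

The algorithm starts from equal weights with $\phi(\theta)=1$. At each iteration it solves (1) and computes the lower bound
$$\underline J=\mathbf 1^{\mathsf T}\alpha-\tfrac12\max_{\theta'\in\Theta}u^{\mathsf T}\theta'.$$
It stops if $J<(1+\epsilon)\underline J$. This is the relative-gap test of Citi (2015), written so that a negative lower bound cannot trigger it. Otherwise it sets
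$$\theta^+=\arg\min_{\theta'\in\Theta}\sum_k\theta_k^2u_k/\theta'_k.$$
The optimality conditions are $\phi(\theta^+)=1$ and, for some $\lambda>0$,
$$\theta_k^2u_k=\lambda(\theta_k^+)^2\bigl(\eta+2(1-\eta)\theta_k^+\bigr).\tag{2}$$
Both steps are exact, and there is no cap on the number of iterations.

### 2.2 Main results

**Theorem 1.** *Fix a rational $\eta\in(0,1]$, a tolerance $\epsilon\in(0,1/100]$ and a language $\mathcal L\in\mathrm{EXPTIME}$. From a word $v$ one can construct in polynomial time a rational instance with $C=1$ and two disjoint sets of kernels $I_{\rm yes},I_{\rm no}$, on which the algorithm stops with the following output. If $v\in\mathcal L$, then $I_{\rm yes}$ carries at least $2/5$ of the total weight and $I_{\rm no}$ at most a fraction $2^{-|v|}$. If $v\notin\mathcal L$, the roles are exchanged.*

*If $\eta=1$ and the stopping test is removed, the same holds for all sufficiently late iterates.*

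By the time hierarchy theorem (Hartmanis and Stearns, 1965), every deterministic procedure that identifies the heavier set needs time $2^{I^{\Omega(1)}}$ for infinitely many input lengths $I$.

The same applies to predicting the label of one test point. The instances contain a positive example with $\alpha=1$. Give the test point kernel value $+A$ with this example on $I_{\rm yes}$ and $-A$ on $I_{\rm no}$, and set all its other cross values to zero. A large diagonal entry preserves positive definiteness. Optimal biases are bounded by $2^{\operatorname{poly}(I)}$, so an $A$ of polynomial bit length makes the label reveal the answer.

The next result shows that the output is always defined.

**Theorem 2.** *Let $\eta,\epsilon\in(0,1]$, and let $\kappa G_j-G_k$ be positive semidefinite for all $j,k$. The algorithm stops within $\Pi^{O(2^Q)}$ iterations, where $\Pi=4Q\kappa/(\eta\epsilon)$.*

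Since $J$ decreases monotonically, all accumulation points of the unstopped iteration are therefore optimal. For $\eta=1$, Theorem 1 thus concerns the choice among exact minimizers as well.

## 3 Reweighting on a cube

### 3.1 Reduced iteration

Let $U_k(\xi)$ be quadratic polynomials on $[0,1]^d$ whose homogenizations $\hat U_k(\sigma,\xi)=\sigma^2U_k(\xi/\sigma)$ are positive definite. Assume that all $U_k(0)\le257$, and that all $U_k\le65$ at some common point of the cube. Each index $k$ is called a *type*, and is represented by at least $d$ identical kernels.

Take $d$ positive examples with dual variables $\beta_j$, and $2d$ negative examples with dual variables $\xi_j,\bar\xi_j$. With $\sigma=\frac1d\sum_j\beta_j$, define the Gram matrices through the positive definite forms
$$u_k=\frac{\eta d}{100}\bigl(\hat U_k(\sigma,\xi)+\Gamma\bigr),\qquad \Gamma=\sum_j(\beta_j-\sigma)^2+\sum_j(\xi_j+\bar\xi_j-\sigma)^2.$$
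Copies keep equal weights. Let $x_k$ be the fraction of $\|\theta\|_1$ carried by type $k$, and put $F=\sum_kx_kU_k$. Each copy has weight at most $x_k/(\eta d)$, so $1-O(1/d)\le\eta\|\theta\|_1\le1$.

On the feasible set, the objective in (1) equals
$$d\Bigl(2\sigma-\frac{\eta\|\theta\|_1}{200}(\hat F+\Gamma)\Bigr).$$
Let $\xi$ minimize $F$ on the cube. By Cauchy–Schwarz, $\partial_\sigma\hat F(1,\xi)\le2\sqrt{65\cdot257}<400$. Hence $(1,\xi)$ maximizes the displayed expression without $\Gamma$ over $[0,1]^{d+1}$. The choice $\beta=\mathbf 1$, $\bar\xi=\mathbf 1-\xi$ is feasible and has $\Gamma=0$, so it solves the SVM.

By (2), the algorithm becomes
$$\xi=\arg\min_{[0,1]^d}F,\qquad x_k^+=\frac{\psi_kx_k\sqrt{U_k(\xi)}}{Z},\qquad 0\le-\log\psi_k\le\frac{2x_k^+}{\eta^2d},\tag{3}$$
where $Z$ normalizes the sum to one. Spreading weight over the copies of a maximizing type also gives
$$\frac Jd=2-\frac{1+o(1)}{200}F(\xi),\qquad \frac{\underline J}d=2-\frac{1+o(1)}{200}\max_kU_k(\xi).\tag{4}$$

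Over any stretch in which $x_k$ grows or decays geometrically, the terms $\log\psi_k$ sum to $O(1)$, however long the stretch is.

### 3.2 Logic gates

Consider a NAND circuit with nodes $1,\dots,d$, where node $j>1$ has inputs $j',j''<j$. Put $L=d^3$, $\mu_j=2^{-L}d^{-j}$ and
$$\Phi(\xi)=2^{-L}+\sum_j\mu_j(\xi_j-a_j)^2,\qquad a_1=17,\quad a_j=17-9\xi_{j'}-9\xi_{j''}.$$
The homogenization of $\Phi$ is positive definite. Throughout the cube,
$$\Phi=2^{-L}(1+o(1)),\qquad \partial_j\Phi=2\mu_j(\xi_j-a_j+o(1)).\tag{5}$$

Every type will have $U_k=\Phi+\ell_k^2$ for an affine function $\ell_k$, plus a constant in one case. Variables that occur in some $\ell_k$ are called *ports*. Read the value 1 as true and any value at most $2/3$ as false. By (5), a node that is not a port, and whose inputs have truth values, equals their NAND exactly at the minimizer.

Each port other than $\xi_1$ has the same non-port node as both inputs. It is *commanded* 1 if $a_j=17$, and commanded 0 if $a_j=-1$. By (5),
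$$|\partial_j\Phi|\le35\mu_j\ \text{always},\qquad \partial_j\Phi\le-31\mu_j\ \text{under command 1},\qquad \partial_j\Phi\ge\mu_j\ \text{under command 0}.\tag{6}$$
A port *obeys* if it equals its command. A heavy type can force its ports to disobey, which lets the circuit detect its weight.

Define the *debt* of a type by $D_k=\log(\mu_{d+1}/x_k)$, and call the type *asleep* if $D_k\ge0$. Any weight within a constant factor of some $\mu_j$ has $|D_k|=O(d^2)$.

## 4 Simulation of a register program

### 4.1 Programs

A *transfer* $(i,c)$, with $c\in\{-1,0,1\}^R$ and $c_i=0$, adds $c\,(X_i)_+$ to the register vector $(X_1,\dots,X_R)$ and then sets $X_i=0$.

**Lemma 3.** *For $\mathcal L\in\mathrm{EXPTIME}$ there are a constant $R$ and a polynomial $q_0$ with the following property. For each word $v$ and each $q\ge q_0(|v|)$, a sequence of $P=2^q$ transfers takes $(1,0,\dots,0)$ to a vector with $X_1\ge1$ if $v\in\mathcal L$, and $X_1\le-1$ otherwise. Each transfer is computable from $v$ and its index in time polynomial in $q$.*

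*Proof.* With spare registers, transfers can clear and copy nonnegative values, form fixed integer combinations of them, and take positive parts.

Use a Turing machine with binary tape and blank symbol 0. Keep a unit $E$, initially 1, and represent bits by $0$ or $E$. Represent a half-tape $b_1\cdots b_h$ by $X=E\sum_j(2b_j+1)4^{-j}$. Then:

- its first bit is $a=(4X-2E)_+-(4X-3E)_+$;
- deleting that bit gives $(4X-E-2a)_+$;
- prefixing a bit $a$ gives $(X+E+2a)/4$, and the division is avoided by multiplying the unit and all other values by 4;
- negation is $E-a$, and $(X+a-E)_+$ keeps or erases any $X\in[0,E]$ according to $a$.

Thus a fixed list of transfers performs one machine step. Load the input, repeat this list exponentially often, and put $2a-E$ in register 1, where $a$ is the acceptance bit. Pad with transfers from an empty register. ∎

Take $q\ge|v|$ sufficiently large, and let $n=2q+6$ and $M=2^{n-1}=32P^2$. Add a scratch register 0, with $c_0=0$ in every transfer. The run will consist of *periods* $m=0,\dots,M-1$, each with a *source* register and a vector $c$.

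- Periods $0,\dots,2P$ have source 0 and $c=0$. Period $P$ is the *seeding* period.
- Each transfer $(i,c)$ then receives $20P$ periods, with sources $i,0,i,0,\dots$ and vectors $c,-c,c,-c,\dots$.
- The remaining periods have $c=0$ and source 0, except that the *output* period $M-1$ has source 1.

When the previous period had a different source, that register is called the *residual register* of the current period.

### 4.2 Kernels and control circuit

Besides the run bit $\xi_1$, the ports are *sensors* $s$, *boosts* $w$ and *clocks* $\omega,\omega',\gamma$. The types are listed below, with $B=2^{100}$.

| Type | $\ell_k$ | Copies |
|---|---|---|
| base | $1$ | $d^3$ |
| brake | $\frac45+\frac1{20}(\xi_1+\gamma)$ | $d^2$ |
| register $(i,1),(i,2)$, $0\le i\le R$ | $\frac34+\frac54(s+w)$ | $d$ |
| counter $(i,e,\pm)$, $1\le i\le n$, $e\in\{0,1\}$ | $2s+Bw\pm2(\omega-\omega')$ | $d$ |
| partner | $16\gamma$ | $d$ |
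| yes, no | $16(1-\gamma)+w$ | $d$ |

Every boost belongs to one type, and every register type has its own sensor. The two types $(i,e,\pm)$ form a *unit* and share $s,\omega,\omega'$. Counter types have the extra constant $2^{-2000}$ in $U_k$. The partner, yes and no types are called *guards*. The sets $I_{\rm yes},I_{\rm no}$ consist of the copies of the last two.

The assumptions of Section 3.1 hold, using the point with $\gamma=1/2$ and all other coordinates zero. Register $i$ stores
$$X_i=\log(x_{(i,1)}/x_{(i,2)}).$$

While $\xi_1$ is false, the circuit commands $\gamma$ to 1 and all other sensors, boosts and clocks to 0. When $\xi_1$ is true, it reads digits $m_n,\dots,m_1$, starting from $m_{n+1}=0$. At level $i$, the unit $(i,m_{i+1})$ is *selected* and its sensor is commanded 1. The digit $m_i$ is 1 exactly when that sensor reads false.

If $m_n=1$, the circuit *halts*: it commands only $\gamma$ and the selected top sensor to 1. Otherwise it issues the commands for period $m=\sum_im_i2^{i-1}$:

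1. Selected units receive $(\omega,\omega')=(1,0)$ for even $m$ and $(0,1)$ for odd $m$. The command for $\gamma$ is that for $\omega$.
2. Both source sensors receive 1. Let $e_1,e_2$ denote the events that they read false.
3. The boost of $(l,1)$ if $c_l=1$, or of $(l,2)$ if $c_l=-1$, receives $e_1\wedge\neg e_2$.
4. For a residual register $j$, the boost of $(j,2)$ receives $\neg e_1$ and that of $(j,1)$ receives $\neg(e_1\wedge e_2)$.
5. Both boosts of the selected unit at the lowest zero digit receive $e_1\wedge e_2$.
6. In the seeding period, the boost of $(1,1)$ receives 1. In the output period, the yes boost receives $e_1\wedge\neg e_2$ and the no boost receives $e_2\wedge\neg e_1$.

All other commands are 0. These rules are acyclic, and boosts and clocks feed no gate. We may therefore order the nodes so that sensors precede boosts and boosts precede clocks. The circuit has size $n\le d\le\operatorname{poly}(q)$, and the instance is constructible in polynomial time.

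Let $\nu$ be the largest $\mu_j$ of a boost. Then $\nu\le\mu_s/d$ for every sensor $s$.

### 4.3 Trajectory analysis

Register and counter types will be called *machine types*. Write $f_k=x_k\ell_k$. A register type is *awake* if $x_k\ge12\mu_s$. A unit is awake if both its weights are at least $3.8\mu_s$.

**Lemma 4.** *The following hold at each iteration with $Z\ge1-o(1)$.*

*(a) A set of commanded ports obeys if each type involving them is asleep or has $\ell_k=0$ at the commanded values.*

*(b) Sensors and register boosts obey command 0. A sensor obeys command 1 if one of its types has weight $O(\nu)$. A type with positive boost has $|f_k|=O(\nu)$.*

*(c) Machine types satisfy $x_k^+\le0.76x_k+O(\mu_1)$, and the brake satisfies $x_k^+\le0.91x_k$.*

*(d) $|f_{\rm partner}-f_{\rm yes}-f_{\rm no}|=O(\nu+x_{\rm brake})$.*

*If $Z=1+o(1)$, then also:*

*(e) Under command 1, a sensor value below 1 makes its register type or unit awake at the next iteration, and being awake makes the sensor read false.*

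*(f) A register type with a port $j$ commanded 1 satisfies $x_k^+\ge\min(1.9x_k,12\mu_j)$.*

*(g) A unit whose debts are at most $D\ge0$ cannot keep its sensor at 1, with both boosts commanded 1, for more than $D/99+O(d^2)$ iterations.*

A selected unit that is waiting for its turn has $\ell$-values 4 and 0, exchanged from one period to the next. Its weights alternately grow by about 4 and shrink by about $2^{-1000}$ per iteration. This keeps it waiting until rule 5 releases it.

**Lemma 5.** *There are times $T_0<\dots<T_M$ with $2L\le T_0\le8L$ and $5T_m\le T_{m+1}\le24T_m$ such that:*

*(a) Up to $T_M$, the base has weight $1-o(1)$. At $T_0$ all $|X_i|=O(d^2)$. From then on the brake is asleep and machine debts are at least $-O(d^2)$.*

*(b) During $[T_m,T_{m+1})$, apart from at most three exceptional iterations, the circuit issues the commands of period $m$ and the guard ports obey.*

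*(c) Each period ends with at least $4T_m$ iterations in which both source types are awake.*

*(d) At $T_M$ the selected top unit is awake and all guards are asleep.*

**Lemma 6.** *Consider period $m$, with source $i$ and vector $c$. If $c\ne0$, assume $X_i\le T_m/40$. For some $\rho$ with $0\le\rho\le\frac12(X_i)_++O(d^2)$, the period performs*
$$X_i\leftarrow0,\qquad X_j\leftarrow\rho,\qquad X_l\leftarrow X_l+c_l\bigl((X_i)_++\rho\bigr),$$
*up to additive errors $O(d^2)$. Here $j$ is the residual register, if any, and $l$ is any other register, except register 1 during seeding.*

*The first times $t_1,t_2$ in the period at which the source sensors are below 1 satisfy $t_2-t_1=(1+o(1))X_i+O(d^2)$.*

The quantity $\rho$ depends on the normalizers $Z$ and may be enormous. However, the same $\rho$ is saved in the residual register, so the next period can subtract it.

Consider the $20P$ periods assigned to one transfer. Put $\rho_0=(X_i)_+$ and let $\rho_1,\rho_2,\dots$ be the successive residuals. The total added to the other registers is $c$ times
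$$(\rho_0+\rho_1)-(\rho_1+\rho_2)+\dots-(\rho_{20P-1}+\rho_{20P})=\rho_0-\rho_{20P},$$
up to $O(Pd^2)$. Moreover $\rho_{20P}\le2^{-20P}\rho_0+O(d^2)$. Thus the transfer is performed with error $O(Pd^2)$, provided that
$$\rho_0\le2^{20P}\qquad\text{and}\qquad\rho_0=o(T_{2P+1}).\tag{7}$$

Before seeding, all registers are $O(Pd^2)$. During seeding, the debt of $(1,2)$ grows by at least $1.6T_P$. By Lemma 4(f), that of $(1,1)$ grows by at most $O(d^2)$. Register debts are at most $t/2$ at time $t$. The resulting value $S=X_1$ therefore satisfies
$$5^P\le T_P\le S\le T_{P+1}.$$

Transfers are positively homogeneous and 2-Lipschitz in the maximum norm. By induction, after $j$ transfers the registers equal $S$ times those of Lemma 3, with error $O(2^jPd^2)=o(S)$. Their magnitudes are at most $2^{P+1}S$. Lemma 5 then gives (7) at every stage.

The idle periods add error $O(Md^2)=o(S)$. At the start of the output period, $X_1$ therefore has the correct sign and magnitude at least $(1-o(1))S$.

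Put $\Lambda=\log(x_{\rm yes}/x_{\rm no})$. In the output period, the correct type has $\ell=17$ and the other has $\ell=16$ for at least $S/2$ iterations. In every other unexceptional iteration they have equal $U_k$, and the factors $\psi_k$ contribute $O(1)$ per period. Any single iteration changes $\Lambda$ by $O(L)$, so start-up and exceptional iterations contribute $O(L^2+ML)=o(S)$. Hence
$$\text{at time }T_M,\ \Lambda\text{ has the correct sign and }|\Lambda|\ge S/30.\tag{8}$$

### 4.4 Stopping condition

It remains to show that (8) determines the output. Write $p=x_{\rm partner}$ and $z=x_{\rm yes}+x_{\rm no}$. Let $t^*$ be the first time after $T_M$ with $z\ge\mu_1$.

Before $t^*$, Lemma 4(c,d) gives $p=O(\mu_1)$ and $Z=1+o(1)$. By Lemma 4(e) the circuit remains halted. The guard boosts are zero, since both their commands and their types push them down.

While $\gamma=1$, the weight $p$ grows geometrically and $z$ decays. Thus eventually $\gamma<1$. Optimality in $\gamma$, together with (6), gives
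$$\gamma<1\ \Rightarrow\ 16\gamma p-16(1-\gamma)z\ge0.95\mu_\gamma,$$
$$\gamma>0\ \Rightarrow\ 16\gamma p-16(1-\gamma)z\le1.1\mu_\gamma.$$
The first inequality makes $p\ge0.9(z+\mu_\gamma)$ at the next iteration. The second then forces $\gamma\le1/1.9$. From that point $z$ grows by a factor of at least 7 per iteration. So $t^*$ is finite, and $\Lambda$ changes by $O(1)$ between $T_M$ and $t^*$.

From $t^*$ on, we claim that
$$p=(1+O(1/d))z,\qquad z\ge\mu_1/2.$$
This holds at $t^*$ by Lemma 4(d). Whenever it holds, Lemma 4(b,d) gives $16\gamma p=16(1-\gamma)z+O(\nu)$. Hence $\gamma=\frac12+o(1)$ and $Z\ge1-o(1)$. Lemma 4(d) and (3) give $p^+/z^+=1+O(1/d)$ afresh, so errors do not accumulate. The ratio $z/x_{\rm base}$ grows by at least 7, while the machine and brake have total weight $o(1)$. This proves the claim, and shows that
$$F=64(1-x_{\rm base})+x_{\rm base}+o(1).\tag{9}$$

After $O(L)$ more iterations, $p,z=\frac12+o(1)$ and $Z=8+o(1)$ permanently. A machine type with zero boost has $|\ell_k|\le4$, so Lemma 4(b) now gives $x_k^+\le0.6x_k+O(\nu)$. After another $O(d^2)$ iterations all sensors obey. The circuit then reads $m=0$ with $e_1,e_2$ false, and commands all boosts to 0. They obey: unselected units are covered by Lemma 4(a), and all other types have $\ell_k\ge0$.

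From then on both $F$ and $\max_kU_k$ equal $64+o(1)$. By (4), the algorithm stops by time $t^*+O(L)$.

Conversely, the guards ensure $\max_kU_k\ge64$ at all times. Since $\epsilon\le1/100$, the test can pass only if $F\ge60-o(1)$. Before $t^*$ we have $F=1+o(1)$. Afterwards, (9) shows that stopping requires $z\ge0.46$.

In these last $O(L)$ iterations $\Lambda$ changes by $o(S)$. By (8), the correct type has weight at least $2/5$ and the other at most $2^{-S/40}\le2^{-|v|}$. If $\eta=1$, then $\psi_k=1$, so $\Lambda$ is constant once the boosts are permanently zero. This proves Theorem 1. ∎

## 5 Discussion and Conclusions

A nearly optimal kernel combination can be found in polynomial time, but the particular one returned by the two-step method cannot, even approximately. No accelerated solver or tractable implicit regularizer can reproduce its selection on all instances. For $\eta<1$ the exact minimizer is unique, and the hardness concerns the output at a fixed tolerance. For $\eta=1$ it also concerns the limiting weights.

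The hard instances run for at least $5^M$ iterations. Together with Theorem 2, this places the worst-case iteration count at $2^{2^{I^{\Theta(1)}}}$ for inputs of length $I$.

These are worst-case statements about the exact algorithm. The construction depends on extremely small weights, and it does not apply to implementations that impose a positive floor or a polynomial iteration cap. It does not cover $\eta=0$. Whether the prediction problem belongs to EXPTIME is left open.

## Appendix A. Proofs of theorems

The proofs follow the structured style of Lamport (2012). Optimality on the cube is used in the form $\partial_jF\le0$ if $\xi_j>0$, and $\partial_jF\ge0$ if $\xi_j<1$.

### A.1 Proof of Lemma 4

1. Part (a) holds.

   *Proof.* Fix the other coordinates at their optimal values. At the commanded corner, the terms $x_k\ell_k^2$ contribute $O(\mu_{d+1})$ to each partial derivative. By (6), that corner minimizes the resulting strictly convex function.

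2. The claims for register types hold.

   *Proof.* The type contributes $\frac52f_k>0$ to the derivative in each of its ports, so command 0 is obeyed. A positive port $j$ implies $f_k\le14\mu_j$. A port below 1 under command 1 implies $f_k\ge12.4\mu_j$.

   Also $x_k^+=(1+o(1))f_k/Z$, with $\ell_k=3/4$ if both ports vanish and $\ell_k\ge2$ if either equals 1. Finally, an awake type with positive sensor has $\ell_k\le14/12$, so $s\le1/3$. These facts give (b), (c), (e) and (f).

3. Let $\nu'$ be the largest $\mu_j$ of a clock. Every unit satisfies
$$\min f_\pm\ge2s\min x_\pm-9\nu',\qquad |f_+-f_-|=O(\nu).$$

   *Proof.* By symmetry assume $\Delta=\omega-\omega'\ge0$. Then $\ell_+\ge2s$. Since $\Delta$ can be decreased, optimality gives $f_+\le f_-+9\nu'$, which proves the first inequality.

   If $\Delta<1$, the reverse comparison holds too. If $\Delta=1$, either $w_-=0$ and $f_-\le0$, or $w_->0$ and $2Bf_-\le35\nu$. Since $f_+\ge0$, the second inequality follows.

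4. Parts (b), (c) and (e) hold for units.

   *Proof.* The unit contributes $4(f_++f_-)$ to $\partial_sF$. A positive boost gives $2Bf_k\le35\nu$. Together with step 3, these prove (b).

   If $s>0$, then $f_\pm\le4.38\mu_s$. If $s$ and both boosts vanish, then $\ell_++\ell_-=0$, so step 3 gives $|f_\pm|=O(\nu)$. Thus always $|f_\pm|=O(\mu_1)$, and (c) follows from $\sqrt{U_k}\le|\ell_k|+2^{-999}$.

   Under command 1, $s<1$ implies $f_\pm\ge3.87\mu_s$, so the unit is awake at the next iteration. An awake unit with $s>0$ has $4s\le\ell_++\ell_-\le2\cdot4.38/3.8$, so $s<2/3$.

5. Part (g) holds.

   *Proof.* Let $\nu''$ be the smallest $\mu_j$ of a boost. For each type, either $w=1$ and $\ell_k\ge B$, or $w<1$ and $2Bf_k\ge31\nu''$. Hence $x_k^+\ge\min(2^{99}x_k,\nu''/B)$.

   Since $\nu'=o(\nu'')$, step 3 shows that, once both weights reach $\nu''/B$, their minimum grows by at least 1.9 per iteration. Within $O(d^2)$ further iterations the unit is awake, which is incompatible with $s=1$ by step 4.

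6. Part (d) and the bound for the brake hold.

   *Proof.* We have
$$\partial_\gamma F=32(f_{\rm partner}-f_{\rm yes}-f_{\rm no})+O(\nu+x_{\rm brake}).$$
This settles interior $\gamma$. At $\gamma=0$, use $f_{\rm partner}=0$ and $\partial_\gamma F\ge0$. At $\gamma=1$, use $\partial_\gamma F\le0$ and $f_{\rm yes}+f_{\rm no}=O(\nu)$. The latter holds because a positive guard boost implies $2f_k\le35\nu$, which also completes (b). The brake has $\ell\le0.9$. ∎

### A.2 Proof of Lemma 5

The argument is an induction on $t$. The guard weights will be shown to be $o(1)$. Lemma 4(c) then keeps the base weight at $1-o(1)$, and hence $Z=1+o(1)$.

Call the partner and the $+$ counter types *rising* in even periods. Call the other guards and the $-$ counter types rising in odd periods. The invariant at $T_m$, for $m<M$, is:

> Selected units at digits equal to 1 are awake. Rising guards, and the rising types of selected units at digits equal to 0, have debt at least $500T_m$.

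1. The invariant holds at the first time $T_0$ at which the brake is asleep.

   *Proof.* The brake starts at weight $\Theta(1/d)$ and has multiplier in $[0.79,0.91]$. It forces $\xi_1=0$ until its weight is $O(\mu_1)$. So the first time $t_0$ with $\xi_1>0$ satisfies
$$2.9L\le t_0\le T_0\le\min\bigl(8L,\ t_0+O(d^2)\bigr).$$
From $T_0$ on, $\xi_1=1$ by Lemma 4(a).

   Before $t_0$, all machine ports are zero. Register debts grow by at least $0.41$ per iteration, with all $X_i=0$. Counter debts grow by at least 999. Initial debts are at least $-L-O(d^2)$, and machine multipliers always lie between positive constants. At $T_0$, therefore, registers are asleep, $|X_i|=O(d^2)$, and counter debts exceed $500T_0$. Lemma 4(c) keeps machine debts above $-O(d^2)$ afterwards.

   For the first $10^5$ iterations, the brake has weight $\Omega(1/d)$ and the guards $O(1/d^2)$. Thus $\gamma=0$, and the partner gains debt at least $L/3$ each time. It loses at most 5 per iteration afterwards, so its debt at $T_0$ exceeds $500T_0$. By Lemma 4(d), the other guards remain $O(1/d)$.

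2. Given the invariant, the circuit reads $m$ until time $24T_m$ or until the selected sensor at the lowest zero digit drops below 1, whichever comes first.

   *Proof.* Work downwards through the levels. Awake selected units stay awake by Lemma 4(e). Waiting sensors obey by Lemma 4(b), as long as their rising types are asleep.

   By Lemma 4(e), each source sensor reads true until it first drops below 1, and false from the following iteration. Declare the iterations of these two drops exceptional. At all others, every port has its intended command.

   Lemma 4(a) applies to the guards, to unselected units and to waiting units not yet released. The rising guards and rising waiting types lose at most 5 of debt per iteration, so they stay asleep up to $24T_m$. The remaining types in these groups have $\ell_k=0$.

3. The period ends within the stated bounds.

   *Proof.* Source debts are at most $T_m/2$. By Lemma 4(f), both source types are awake by $2T_m$. Rule 5 then releases the lowest zero digit.

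   Its rising type still has debt at least $494T_m$ and loses at most 101 per iteration. Its sensor therefore stays at 1 for at least $4T_m$ iterations. Both debts are at most $1001\cdot2T_m$, so by Lemma 4(g) the sensor drops within $21T_m$ iterations.

   Declare that iteration exceptional and let $T_{m+1}$ be the next one. The unit is then awake by Lemma 4(e).

4. The invariant is restored.

   *Proof.* At higher levels the selection is unchanged. At every lower level the other unit becomes selected. Each counter type that now needs a large debt had $\ell_k=0$ in all unexceptional iterations of period $m$. Its debt is at least
$$999(T_{m+1}-T_m)-O(d^2)\ge500T_{m+1}.$$
The newly rising guards gained at least $L/3$ per unexceptional iteration, which also suffices. For $m=M-1$ the released unit is the top one, which gives (d). ∎

### A.3 Proof of Lemma 6

Define
$$g_t=\log\frac{\sqrt{\Phi+4}}Z=1+o(1),\qquad h_t=-\log\frac{\sqrt{\Phi+9/16}}Z=\log\tfrac43+o(1).$$
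A register type with $\ell_k=2$ gains $g_t$ in log-weight, and one with $\ell_k=3/4$ loses $h_t$. The factors $\psi_k$ contribute $O(1)$ per uninterrupted stretch. Exceptional iterations also contribute $O(1)$.

Let $W=[t_1,t_2)$, empty if $t_2\le t_1$, and put $\rho=\sum_{t\in W}h_t$.

1. $(X_i)_+=\sum_{t\in W}g_t+O(d^2)$, and the final source value is $O(d^2)$.

   *Proof.* Source type $(i,a)$ has $\ell=2$ until $t_a$. From then on its debt has magnitude $O(d^2)$. Its initial debt is therefore $\sum_{T_m\le t<t_a}g_t+O(d^2)$. Subtract the two identities. This also proves the bounds on $\rho$ and $t_2-t_1$.

2. The residual register ends at $\rho+O(d^2)$.

   *Proof.* Both its types were awake at the end of the previous period. By Lemma 4(c,f), their debts have magnitude $O(d^2)$ while their boosts are commanded 1. The second type begins to fall at $t_1$, and the first at $\max(t_1,t_2)$. After that they fall together.

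3. Every other register changes by $c_l\sum_{t\in W}(g_t+h_t)+O(1)$.

   *Proof.* If $c_l=0$, its types fall together. If $c_l\ne0$, the schedule ensures that it was neither the source nor seeded in the previous period. By Lemma 5(c), both debts are at least $1.6T_{m-1}-O(d^2)\ge T_m/20$.

   By step 1 and the hypothesis on $X_i$, its boosted type stays asleep. That type therefore has $\ell=2$ on $W$, while the other has $\ell=3/4$. Outside $W$ they fall together. Substituting step 1 proves the lemma. ∎

### A.4 Proof of Theorem 2

Write $a\lesssim b$ for $a\le\Pi^{O(1)}b$, with absolute exponents. Divide the objective, $u$ and $\lambda$ by $\min_\Theta J$. Put $r_k=\theta_k^+/\theta_k$. Suppose the test fails at all iterations considered below.

1. $J(\theta)-J(\theta^+)\ge\frac{\lambda\eta}2\sum_k\theta_k(r_k-1)^2$.

   *Proof.* Keeping the primal classifier fixed during the weight update gives a decrease of $\frac12\sum_k\theta_ku_k(1-1/r_k)$. Substitute (2) and use $\nabla\phi(\theta^+)^{\mathsf T}(\theta^+-\theta)\ge0$.

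2. $\max_kr_k^2\ge1+\epsilon/2$.

   *Proof.* By (2) and convexity of $\phi$, every $\theta'\in\Theta$ satisfies
$$u^{\mathsf T}\theta'\le(\max_kr_k^2)\sum_k\theta_ku_k/r_k\le(\max_kr_k^2)\,\theta^{\mathsf T}u.$$
Scaling $\alpha$ down is feasible, so $\theta^{\mathsf T}u\le2J$. Hence $J-\underline J\le J(\max_kr_k^2-1)$. Failure of the test gives $J-\underline J\ge\epsilon J/2$.

3. $J\le Q$, and $u_k,\lambda,r_k$ and their reciprocals are $\lesssim1$.

   *Proof.* Iterates have $\|\theta\|_1\ge1$ and coordinates at most 1. The initial weights are at least $1/Q$ times the optimal ones, so the primal formulation gives $J\le Q$. Thus $\min_ku_k\le2Q$, while the gap gives $\max_ku_k\ge\epsilon/Q$. All $u_k$ are within a factor $\kappa$ of each other. Finally use (2) and $\min_kr_k\le1\le\max_kr_k$.

4. For $\delta$ below a sufficiently small power of $1/\Pi$, call an iteration *$\delta$-quiet* if it decreases $J$ by at most $\delta^3$. Call $\{k:\theta_k\ge\delta\}$ its support. Two $\delta$-quiet iterations that are consecutive, or have the same support, satisfy
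$$|J-J'|\lesssim\delta,\qquad\|r-r'\|_\infty\lesssim\sqrt\delta.$$

   *Proof.* Steps 1 and 3 give $\|\theta^+-\theta\|_1\lesssim\delta$. On the support they give $|r_k-1|\lesssim\delta$ and $|u_k-\lambda\partial_k\phi(\theta)|\lesssim\delta$. In either case, since $\phi(\theta')=\phi(\theta)$,
$$\bigl|u^{\mathsf T}(\theta'-\theta)+\lambda(1-\eta)\|\theta'-\theta\|_2^2\bigr|\lesssim\delta.$$
Strong concavity in (1) gives
$$J'\ge J-\tfrac12u^{\mathsf T}(\theta'-\theta)+\tfrac12\theta'^{\mathsf T}u(\alpha-\alpha').$$
Combine these with their symmetric versions. Then $|J-J'|$, $(1-\eta)\|\theta'-\theta\|_2^2$ and every $u_k(\alpha-\alpha')$ are $\lesssim\delta$.

   Consequently $u$ and $\nabla\phi(\theta^+)$ differ by $\lesssim\sqrt\delta$ between the two iterations. Applying (2) at a largest coordinate of $\theta$, which lies in both supports, gives the same bound for $\lambda$. Applying it at every coordinate gives the bound for $r$.

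5. The test cannot fail for $\Pi^{O(2^Q)}$ iterations.

   *Proof.* Take a large absolute constant $A$ and put $\delta=4^{-Q}\Pi^{-A}$. At most $Q\delta^{-12}$ iterations fail to be $\delta^4$-quiet. So each interval $[\tau_j,2\tau_j]$, with $\tau_j=2Q\delta^{-12}\Pi^{Aj}$ and $0\le j\le2^Q$, contains a $\delta^4$-quiet iteration.

   Two of these, at times $t<t'$, have the same support. By step 4, the total decrease between them is at most $\delta^3$. Every iteration in $[t,t')$ is therefore $\delta$-quiet.

   Choose $k$ with $r_k\ge1+\epsilon/5$ at time $t$, using step 2. On $[t,t')$ the values of $r_k$ lie in at most $2^Q$ intervals of length $\lesssim\sqrt\delta$, and consecutive values differ by $\lesssim\sqrt\delta$. Their range thus has length $\lesssim2^Q\sqrt\delta$, which is at most $\epsilon/10$.

   Hence $\theta_k$ grows by at least $1+\epsilon/10$ throughout $[t,t')$. By step 3 it starts above $\Pi^{-O(t)}$, and $t'\ge\Pi^At/2$. It would therefore exceed 1, a contradiction. Finally, $2\tau_{2^Q}=\Pi^{O(2^Q)}$. ∎
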